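# Bayesian Orgulity Out of Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belot showed that an open-minded Bayesian who reads a binary sequence from left to right, wondering whether it encodes a rational number, vacillates forever on a residual set of sequences. That set has probability zero for the agent and may have probability zero for a fair coin. Here the theorem is strengthened by letting the order of observation vary. For every open-minded, countably additive prior, and every sequence outside a set that is both meagre and null, a topologically typical order drives the agent's credence arbitrarily close to zero and to one infinitely often. If questions about pairs of bits are admitted, this holds for any Borel hypothesis about which she is open-minded, and the exceptions are exactly the atoms of her prior. Unlike the original failure, these are not shared by all open-minded methods. A simple rule is eventually right, in every order, about all rational sequences and almost all others. For questions about single bits, so is a suitable finitely additive prior.

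## 1. Introduction

In how many worlds does an open-minded Bayesian find the truth? Belot (2013) distinguishes three senses in which a set may be small: it may be meagre, null, or countable. His main theorem says that the worlds in which such an agent succeeds are small in the first sense. It turns out that each sense has a theorem of its own.

Take the hypothesis that an infinite binary sequence is the expansion of a rational number, and take an agent whose countably additive prior never lets finite evidence close the question. Postponing definitions, the situation is as follows.

a) Let the bits arrive in an order fixed in advance. Then she vacillates forever in all but a *meagre* set of worlds. This is Belot's theorem. The exceptional set can have probability one for a fair coin.

b) Let the bits arrive in any order. Then in all but a *null* (and meagre) set of worlds, she vacillates forever under the typical order. The exceptional set can be uncountable.

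c) Let the evidence, again in any order, include answers to questions about two bits at a time. Then in all but a *countable* set of worlds, she vacillates forever under the typical order.

d) Let her abandon her prior. Then she can be eventually right, under every order of either kind, in every rational world and almost every irrational one. In the setting of b, it is enough to abandon countable additivity.

Throughout, everything that the agent is told is true, and every bit is eventually revealed.

Results b–d remove two limitations of a. First, Belot's bad worlds form a set of prior probability zero, which a Bayesian may feel entitled to ignore. The bad worlds of b and c can have prior probability as close to one as we like, and for other hypotheses equal to one. Second, as Belot points out, a holds for all open-minded methods, so the failure itself is no mark against Bayesianism. By d, the failures in b and c are avoidable. The price of these gains is that the misleading orders depend on the world. No fixed order could do the job.

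Section 2 introduces typical orders, and section 3 reviews what is known. Section 4 proves the main theorem, which gives a–c for wider classes of hypotheses. Section 5 marks the limits of b and proves d. Section 6 returns to the charge of arrogance.

## 2. Any Order

Let $\mathcal C$ be the space of infinite binary sequences, or *worlds*. Write $x|n$ for the first $n$ bits of $x$, $B_w$ for the set of worlds beginning with the string $w$, and $\lambda$ for the fair coin measure. A *hypothesis* is a Borel set $R\subseteq\mathcal C$, and $1_R(x)$ is its truth value at $x$. Unless otherwise stated, a *prior* is a countably additive Borel probability measure $P$ on $\mathcal C$.

Two worlds are *finite variants* if they differ in finitely many places. A *tail set* is a set closed under taking finite variants. The expansions of rational numbers form a countable tail set, as do the eventually constant sequences.

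*Questions and Agendas.* A *bit question* asks whether bit $i$ is 1, and we identify it with the number $i$. A *pair question* is either a bit question or a question of the form "Is bit $i$ equal to $a$ and bit $j$ equal to $b$?" with $i\ne j$. Fix one of these two stocks of questions.

For a finite set $F$ of questions, let $E(x,F)$ be the set of worlds that answer them as $x$ does. This is a clopen neighborhood of $x$. The agent's credence on this evidence is
$$c(x,F)=P(R\mid E(x,F)).$$
Her *odds* on evidence $E$ are $P(E\cap R)/P(E\setminus R)$.

An *agenda* is a list $\pi$ in which each question of the stock occurs exactly once. We speak of *bit agendas* and *pair agendas*, and write $\pi[n]$ for the set of the first $n$ questions. Belot's agents follow the *standard agenda* $1,2,3,\dots$. On any agenda, the sets $E(x,\pi[n])$ decrease and eventually lie within any given neighborhood of $x$.

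A basic open set of agendas is obtained by fixing a finite initial segment. The agendas form a $G_\delta$ subset of a countable product of discrete spaces, so their space is completely metrizable. As in Belot (2013), a property is *typical* if it holds on a residual set.

> **Lemma 1.** Let $\mathcal F$ be a family of finite sets of questions. If every finite set of questions is contained in a member of $\mathcal F$, then the typical agenda has $\pi[n]\in\mathcal F$ for infinitely many $n$. Otherwise no agenda does.

*Proof.* In the first case, fix $N$. The agendas with $\pi[n]\in\mathcal F$ for some $n\ge N$ form an open set. To see that it is dense, lengthen a given initial segment to length at least $N$ and choose a member of $\mathcal F$ containing its questions. List the remaining questions of that member, and then all the others. Intersecting over $N$ gives the claim. In the second case, some finite $F_0$ is contained in no member of $\mathcal F$, and every agenda eventually has $\pi[n]\supseteq F_0$. ∎

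This is a version of the locking argument of Blum and Blum (1975). Compare also Agnew (1940) on typical rearrangements of series.

*Success and Failure.* In world $x$ and on agenda $\pi$, the agent *converges to the truth* if $c(x,\pi[n])\to1_R(x)$. She *succeeds* if she meets Belot's weaker standard: her credence is eventually at least $1/2$ if $x\in R$, and eventually less than $1/2$ if $x\notin R$. An undefined credence counts as wrong. She *swings* if
$$\liminf_n c(x,\pi[n])=0\quad\text{and}\quad\limsup_n c(x,\pi[n])=1.$$

> The prior is *reliable* at $x$ if the agent succeeds at $x$ on every agenda. The world $x$ is *treacherous* if she swings at $x$ on the typical agenda.

By Lemma 1, an agent who is not reliable at $x$ fails there on the typical agenda. By the same lemma, applied to countably many families, $x$ is treacherous if and only if the following holds.

> (∗) For every finite set of questions $F_0$, every $t\in\{0,1\}$, and every $\varepsilon>0$, there is a finite $F\supseteq F_0$ with $|c(x,F)-t|<\varepsilon$.

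## 3. Old News

The source of Bayesian confidence is Lévy's zero-one law, which we will use in this form.

> Let $\Sigma_1\subseteq\Sigma_2\subseteq\cdots$ be σ-algebras of events. If $R$ differs by a $P$-null set from a member of the σ-algebra that they generate, then $P(R\mid\Sigma_n)\to1_R$ almost surely.

So on each agenda the agent converges to the truth in $P$-almost every world.

Belot calls $P$ *open-minded* for $R$ if every string has an extension $w$ with $P(R\mid B_w)\ge1/2$ and another with $P(R\mid B_w)<1/2$. By Lévy's law, for countably additive priors this is equivalent to requiring
$$P(B_w\cap R)>0\quad\text{and}\quad P(B_w\setminus R)>0\quad\text{for every string }w.$$
The notion therefore does not depend on the agenda. Building on an argument of Kelly and Glymour (1989), Belot proves that on the standard agenda such an agent crosses $1/2$ infinitely often in a residual set of worlds. He states this for countable dense $R$ and notes that it extends to measurable sets that are dense and have dense complement.

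Much has since been learned about data that arrive in a fixed order. Belot (2020) gives related category theorems for prediction. Zaffora Blando (2024) identifies classes of problems for which Bayesian success is typical and shows that sufficiently complex classes contain problems for which it is not. Lecomte and Zelený (2015) characterize the sets on which a martingale for the fair coin can diverge. Leshem (2026) characterizes the possible oscillation sets in Cover's (1973) problem of testing whether a mean is rational.

On the philosophical side, Huttegger (2015) and Cisewski et al. (2018) dispute the significance of a residual set of probability zero. Elga (2016) observes that a finitely additive agent need not be certain of success, a proposal criticized by Gong et al. (2021). As for comparisons with other methods, Juhl (1996) shows that every solvable problem of a certain broad type can be solved by a Bayesian. Osherson, Stob, and Weinstein (1988) show that Bayesianism does have a cost for computable agents.

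The closest mathematical precedent for what follows is older. Dieudonné (1950) showed that conditional expectations in an infinite product space need not converge almost everywhere when they are indexed by all finite sets of coordinates. Zorin-Kranich (2013) sharpens that example, and de la Rue (2002) gives related examples for stationary processes. These results construct a special event for a suitable measure. Theorem 1(b) below concerns familiar hypotheses, holds for all open-minded priors, and holds almost surely under chance measures that need have no relation to the prior. That selectively presented truths can mislead is of course well known (see, e.g., Weatherall, O'Connor, and Bruner 2018). The issue here is whether any choice of prior gives protection in the long run.

## 4. Worse News

Two definitions are needed.

> A probability measure $Q$ on $\mathcal C$ is *noisy* if there is a $\delta>0$ such that $Q(B_{wb})\ge\delta\,Q(B_w)$ for every string $w$ and bit $b$.

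These are the sources of Santha and Vazirani (1986). They include every coin with bias strictly between 0 and 1, and every Markov chain with positive initial and transition probabilities.

For a set $S$ of positive integers, let $\Sigma_S$ be the σ-algebra generated by the bits in $S$. A *$\delta$-sample* is a random $S$ that contains each positive integer independently with probability $\delta$.

> $R$ is *redundant* for $P$ if, for every $\delta\in(0,1)$ and almost every $\delta$-sample $S$, there is an $R_S\in\Sigma_S$ that differs from $R$ by a $P$-null set.

So a redundant hypothesis is one that a random sample of the bits would settle. For a class of examples, let $f_n^u(y)$ be the proportion of places $i\le n$ at which the string $u$ begins in $y$. Call $R$ a *frequency hypothesis* if $1_R(y)$ is a Borel function of the countably many numbers $\liminf_n f^u_n(y)$ and $\limsup_n f^u_n(y)$. Examples are the hypotheses that the frequency of ones has a limit, that it has a rational limit, and that the sequence is normal.

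> **Theorem 1.** Let $R$ be a hypothesis and $P$ a countably additive prior that is open-minded for $R$.
>
> (a) On each agenda, of either kind, the agent swings in a residual set of worlds.
>
> (b) Consider bit agendas. If $R$ is redundant for $P$, then the worlds that are not treacherous form a meagre $F_\sigma$ set that is null for every noisy measure. Redundancy is automatic if $R$ is a countable tail set or a frequency hypothesis.
>
> (c) Consider bit agendas. If $P(\,\cdot\mid\mathcal C\setminus R)=\lambda$, then, whether or not $R$ is redundant, the worlds that are not treacherous form a meagre $F_\sigma$ set that is $\lambda$-null.
>
> (d) Consider pair agendas. A world $x$ is treacherous if and only if $P(\{x\})=0$. In the countably many other worlds, the agent converges to the truth on every agenda.

Part (a) is Belot's theorem with a routine sharpening of the amplitude. The new parts are (b)–(d). The proof takes seven steps.

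**1.** *Part (a) holds.* Fix $\pi$, $t\in\{0,1\}$, and $N$. The worlds $x$ with $|c(x,\pi[n])-t|<1/N$ for some $n\ge N$ form an open set. This set is dense, because each $B_w\cap R$ and each $B_w\setminus R$ has positive probability and so contains a world in which the agent converges to the truth on $\pi$. Intersect over $t$ and $N$.

**2.** *The worlds that are not treacherous form an $F_\sigma$ set, which is meagre if it is $\lambda$-null.* Since $P$ has full support, $c(x,F)$ is defined everywhere and is locally constant in $x$. Hence (∗) defines a $G_\delta$ set. A closed $\lambda$-null set is nowhere dense.

**3.** *Countable tail sets and frequency hypotheses are redundant for every prior.* Suppose, more generally, that $R$ is countable and that $P$ gives probability zero to those finite variants of members of $R$ that lie outside $R$. Let $R_S$ be the set of worlds that agree on $S$ with some member of $R$. Then $R\subseteq R_S$ and $R_S\in\Sigma_S$.

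If $y$ is not a finite variant of any member of $R$, then each of the countably many sets $\{i:y_i\ne r_i\}$, for $r\in R$, is infinite. Almost every sample meets all of them, and then $y\notin R_S$. By Fubini's theorem, $P(R_S\setminus R)=0$ for almost every $S$.

Now let $R$ be a frequency hypothesis. For $u$ of length $k$, define $f_n^{u,S}(y)$ by counting only the occurrences of $u$ whose $k$ places all lie in $S$, and dividing the resulting proportion by $\delta^k$. For fixed $y$, the difference $f^{u,S}_n(y)-f^u_n(y)$ is an average of uniformly bounded random variables of mean zero. These are independent within each residue class modulo $k$, so the difference tends to zero almost surely by the strong law of large numbers. Define $R_S$ from the $f_n^{u,S}$ by the Borel function that defines $R$ from the $f^u_n$. For every $y$, almost every $S$ has $1_{R_S}(y)=1_R(y)$, and Fubini's theorem applies again.

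**4.** *A noisy world can be made to agree with any other world on a random sample.* Let $Q$ be noisy with constant $\delta$, so that $\delta\le1/2$. Let $w$ have length $m$. Let $y$ be a random member of $B_w$, with any distribution, and let $S$ be a $\delta$-sample independent of $y$. We construct a random world $x$ with distribution $Q(\,\cdot\mid B_w)$ that agrees with $y$ on $\{1,\dots,m\}\cup S$.

Put $x|m=w$. Suppose that $i>m$ and that $v=x|(i-1)$ has been chosen. Let $q_b=Q(B_{vb})/Q(B_v)$. If $i\in S$, put $x_i=y_i$. If $i\notin S$, use fresh randomness to put $x_i=b$ with probability
$$\frac{q_b-\delta\,1[b=y_i]}{1-\delta}.$$
These two numbers are nonnegative and sum to one. The event $i\in S$ is independent of $y$ and the earlier bits of $x$ taken together. So, given $y$ and those bits, the probability that $x_i=b$ is
$$\delta\,1[b=y_i]+\bigl(q_b-\delta\,1[b=y_i]\bigr)=q_b.$$
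Hence $x$ has the required distribution.

**5.** *Part (b) holds.* Fix a noisy $Q$ with constant $\delta$, a string $w$ of length $m$, and $t\in\{0,1\}$. Draw $y$ from $P$ conditioned on $B_w\cap\{1_R=t\}$, a set of positive probability. Draw $S$ and $x$ as in step 4, and put
$$F_n=\{1,\dots,m\}\cup\bigl(S\cap\{1,\dots,n\}\bigr).$$

The σ-algebras $\Sigma_{F_n}$ generate one that includes $\Sigma_S$. So, by redundancy and Lévy's law, for almost every $S$ we have $c(z,F_n)\to1_R(z)$ for $P$-almost every $z$. This convergence is a Borel condition on $(z,S)$. Since $y$ is independent of $S$ and its distribution is absolutely continuous with respect to $P$, it follows that $c(y,F_n)\to t$ almost surely.

But $x$ and $y$ agree on every $F_n$. Hence $c(x,F_n)\to t$ almost surely as well. So $x$ almost surely lies in the Borel set
$$G_{m,t}=\{z:\text{for each }\varepsilon>0\text{ some finite }F\supseteq\{1,\dots,m\}\text{ has }|c(z,F)-t|<\varepsilon\}.$$
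Since $x$ has distribution $Q(\,\cdot\mid B_w)$, we have $Q(G_{m,t}\mid B_w)=1$. As $w$ and $t$ were arbitrary, $Q$-almost every world lies in every $G_{m,t}$, and so satisfies (∗). Since $\lambda$ is noisy, steps 2 and 3 supply the rest of (b).

**6.** *Part (c) holds.* By Lévy's law on the standard agenda, (∗) holds with $t=0$ in $\lambda$-almost every world. For $t=1$, fix a string $w$ of length $m$. Let $\ell>0$ be the odds on evidence $B_w$, and let $M>\ell$ be an integer. It suffices to show that for $\lambda$-almost every $x\in B_w$, some finite $F\supseteq\{1,\dots,m\}$ gives odds of at least $M$.

Fix $a>m$. For $n\ge a-1$, let $F_n=\{1,\dots,m\}\cup\{a,\dots,n\}$, and let $o_n(x)$ be the odds on $E(x,F_n)$. On $B_w$ we have $o_{a-1}=\ell$. Each new bit halves the denominator of the odds and does not increase the numerator, so $o_{n+1}\le2o_n$.

Our assumption implies $\lambda(R)=0$. So the Borel set $R^*$ of finite variants of members of $R$ is also $\lambda$-null, and $P(R^*\setminus R)=0$. Membership in $R^*$ depends only on the bits from $a$ onward. Lévy's law therefore gives $o_n\to\infty$ at $P$-almost every point of $R$. Choose $b$ so large that the set
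$$T=\{x\in B_w:o_n(x)\ge M\text{ for some }n\text{ with }a\le n\le b\}$$
satisfies $P(T\cap R)\ge P(B_w\cap R)/2$.

Now $T$ is a finite disjoint union of sets $E(x,F_n)$, with $n$ the first stage at which $o_n(x)\ge M$. On each of these the odds are less than $2M$. Hence $P(T\cap R)\le2M\,P(T\setminus R)$, and
$$\lambda(T\mid B_w)=\frac{P(T\setminus R)}{P(B_w\setminus R)}\ge\frac{\ell}{4M}.$$

This bound does not depend on $a$, and within $B_w$ membership in $T$ depends only on bits $a$ through $b$. Repeat the construction with $b+1$ in place of $a$, and so on. This gives infinitely many events that are independent under $\lambda(\,\cdot\mid B_w)$, each of probability at least $\ell/(4M)$. Almost surely one of them occurs. Step 2 completes the proof of (c).

**7.** *Part (d) holds.* If $P(\{x\})>0$, then $c(x,\pi[n])\to1_R(x)$ on every agenda, because the evidence decreases to $\{x\}$.

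Suppose that $P(\{x\})=0$, and let $F_0$, $t$, and $\varepsilon$ be given. Choose $m$ with $B_{x|m}\subseteq E(x,F_0)$. The worlds in $B_{x|m}\setminus\{x\}$ at which $1_R=t$ have positive probability. By Lévy's law, one of them has an initial segment $w$ that extends $x|m$, disagrees with $x$ at some place $i$, and satisfies $|P(R\mid B_w)-t|<\varepsilon$.

For $N\ge|w|$, let $H_N$ consist of the following questions:

- "Is bit $i$ equal to $w_i$ and bit $j$ equal to $1-w_j$?" for $j\le|w|$, $j\ne i$;
- "Is bit $i$ equal to $x_i$ and bit $j$ equal to $1-x_j$?" for $j\le N$, $j\ne i$.

In any world, bit $i$ is either $w_i$ or $x_i$. So the worlds that answer no to all these questions are exactly those in $B_w\cup B_{x|N}$. This set contains $x$ and is contained in $E(x,F_0)$. Thus
$$E(x,F_0\cup H_N)=B_w\cup B_{x|N}.$$
As $N\to\infty$ we have $P(B_{x|N})\to0$, so $c(x,F_0\cup H_N)\to P(R\mid B_w)$. This establishes (∗) and completes the proof of the theorem. ∎

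*Remark 1.* Belot's own examples of open-minded priors (2013, n. 37) mix $\lambda$ with point masses on a countable dense $R$. Part (c) applies to all of them. So does part (b), by the more general statement in step 3, even if $R$ is not a tail set.

## 5. Who Escapes

We first ask when a countably additive prior can avoid the trouble with bit agendas. For countable dense hypotheses, and priors that give weight to each member of the hypothesis, there is an exact answer.

Say that $y$ lies *between* $r$ and $x$ if it agrees with them wherever they agree with each other. Write $[r,x]$ for the set of such $y$. Equivalently, $y\in[r,x]$ if and only if $x$ agrees with $y$ wherever $y$ differs from $r$. For fixed $r$, this is a closed relation between $x$ and $y$.

> **Lemma 2.** Let $P$ be any prior. Suppose that $r\in R$, $P(\{r\})>0$, $r|m=x|m$, and $P([r,x]\setminus R)=0$. Then finite sets of bit questions $F\supseteq\{1,\dots,m\}$ bring $c(x,F)$ arbitrarily close to 1.

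*Proof.* Let $F_n=\{i\le n:r_i=x_i\}$. The sets $E(x,F_n)$ decrease to $[r,x]$, which has positive probability because it contains $r$. So $c(x,F_n)\to P(R\mid[r,x])=1$. ∎

> **Theorem 2.** Let $R$ be countable and dense, and let $Q$ be any Borel probability measure with $Q(R)=0$. For bit agendas, the following are equivalent.
>
> (i) Some prior that gives positive probability to each member of $R$ is reliable at $Q$-almost every world.
>
> (ii) Some open-minded prior that gives positive probability to each member of $R$ converges to the truth on every agenda, at every member of $R$ and at $Q$-almost every world.
>
> (iii) There is a countable set $D$, disjoint from $R$, that meets $[r,x]$ for every $r\in R$ and $Q$-almost every $x$.

*Proof.* Clearly (ii) implies (i).

Assume (i), with prior $P$, and fix $r\in R$. For countable $D\subseteq\mathcal C\setminus R$, let $W(D)$ be the $F_\sigma$ set of $x$ such that $D$ meets $[r,x]$. The supremum of $Q(W(D))$ is attained, by taking the union of a maximizing sequence. Let $D_r$ attain it, and include in $D_r$ all the finite variants of $r$ that lie outside $R$. Put $A=\mathcal C\setminus W(D_r)$.

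By maximality, $Q\{x\in A:y\in[r,x]\}=0$ for every $y\notin R$. By Fubini's theorem, $Q$-almost every $x\in A$ has $P([r,x]\setminus R)=0$. Take such an $x$ outside $R$.

For any $m$, let $r'$ copy $x$ on the first $m$ bits and $r$ thereafter. Then $r'$ is a finite variant of $r$ lying in $[r,x]$. It is not in $D_r$, so it is in $R$ and has positive probability. Also $[r',x]\subseteq[r,x]$. So Lemma 2 applies for every $m$, and by Lemma 1 the prior is not reliable at $x$. Hence $Q(A)=0$, and $D=\bigcup_{r\in R}D_r$ satisfies (iii).

Assume (iii). Enlarge $D$ within $\mathcal C\setminus R$ to a countable dense set, and let $\mu$ be a probability measure on $D$ that gives each point positive weight. Enumerate $R$ as $r_1,r_2,\dots$. For each $k$, the Borel function $x\mapsto\mu([r_k,x])$ is positive $Q$-almost everywhere. So we can choose $\gamma_k\in(0,1]$ with
$$Q\{x:\mu([r_k,x])<\gamma_k\}\le2^{-k}.$$
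Form $P$ by adding to $\mu$ a mass $2^{-k}\gamma_k$ at each $r_k$ and normalizing. This prior is open-minded. Each $r_k$ is an atom, so the agent converges to the truth there on every agenda.

By the Borel–Cantelli lemma, $Q$-almost every $x$ lies outside $R$ and has $\mu([r_k,x])\ge\gamma_k$ for all $k$ beyond some $k(x)$. Take such an $x$, any $l\ge k(x)$, and any agenda. Eventually the evidence $E$ excludes $r_1,\dots,r_l$. From then on, if $r_k\in E$, then $k>l$ and $[r_k,x]\subseteq E$, so $\gamma_k\le\mu(E)$. The odds are therefore at most $\sum_{k>l}2^{-k}=2^{-l}$. Since $l$ can be arbitrarily large, (ii) follows. ∎

*Remark 2.* Redundancy cannot simply be dropped from Theorem 1(b). Let $R$ be the set of periodic sequences, and let $D$ be the set of sequences that differ from a periodic one in exactly one place. These sets are disjoint, since periodic sequences that eventually agree are identical. If $r\in R$ and $x\ne r$, then changing $r$ at one place where it differs from $x$ gives a member of $D\cap[r,x]$. So (iii) holds for every $Q$ with $Q(R)=0$. Rationality and periodicity, interchangeable in Belot's theorem, here come apart.

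*Remark 3.* Nor can "null" in Theorem 1(b) be improved to "countable," or even to "of Hausdorff dimension less than one." Let $R$ be countable and dense, and let $J$ be an infinite set of integers of density zero. Choose a world $z$ that agrees on $J$ with no member of $R$. The set $X$ of worlds that agree with $z$ on $J$ has dimension one. Let $d_k$ result from overwriting $r_k$ with $z$ on $J$. Then $d_k\notin R$, and $d_k\in[r_k,x]$ for every $x\in X$. Run the last construction with all the $d_k$ in $D$ and with $\gamma_k=\mu(\{d_k\})$. The resulting open-minded prior converges to the truth on every bit agenda throughout $R\cup X$.

We turn to agents of other kinds. A *rule* assigns a verdict on $R$ to each evidence set $E(x,F)$. Like our Bayesians, a rule takes no notice of the order in which its evidence arrived.

> **Theorem 3.** Let $R$ be a hypothesis, and let $X\subseteq R$ and $Y\subseteq\mathcal C\setminus R$ be $F_\sigma$ sets.
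>
> (a) Some rule is eventually right in every world of $X\cup Y$, on every agenda of either kind.
>
> (b) If $R$ is a tail set other than $\varnothing$ and $\mathcal C$, then some open-minded finitely additive prior converges to the truth in every world of $X\cup Y$, on every bit agenda.

For any Borel probability measure $Q$, inner regularity lets us choose $X$ and $Y$ with $Q(X\cup Y)=1$. If $R$ is countable, we may take $X=R$. If $R$ and its complement are dense, we may take $X$ and $Y$ dense, which makes the rule open-minded. Part (a) is the familiar method of enumeration (Gold 1967; Dembo and Peres 1994; Kelly 1996), recorded for comparison. The new part is (b).

*Proof of (a).* List closed sets with union $X\cup Y$, each contained in $X$ or in $Y$. Find the first one that meets the evidence, and affirm $R$ just in case it is contained in $X$. If none meets the evidence, deny $R$. In a world $x\in X\cup Y$, the first set containing $x$ always meets the evidence. Its finitely many predecessors are closed and omit $x$, so eventually they do not.

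*Proof of (b).* Both $R$ and its complement are dense, so by adding countable sets we may suppose that $X$ and $Y$ are dense. Write them as increasing unions of nonempty compact sets $X_k$ and $Y_k$.

Every member of $X_k$ differs from every member of $Y_k$ in infinitely many places. By compactness of $X_k\times Y_k$, for each $a$ there is a $b$ such that every such pair differs somewhere from $a$ through $b$. So we can divide the positive integers into consecutive finite intervals $I_1,I_2,\dots$ such that the sets $X_k',Y_k'\subseteq\{0,1\}^{I_k}$ of restrictions of members of $X_k$ and $Y_k$ are disjoint.

Put $(U_k,V_k)=(X'_k,Y'_k)$ for odd $k$, and $(U_k,V_k)=(Y'_k,X'_k)$ for even $k$. Choose a strictly positive probability $p_k$ on $\{0,1\}^{I_k}$ such that
$$p_k(U_k)\le2^{-k}p_k(\{v\})\quad\text{for every }v\in V_k.$$
Obtain $p_k^+$ by doubling the weights on $U_k$ and normalizing. For nonempty $L\subseteq\{0,1\}^{I_k}$, put
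$$\rho_k(L)=\frac{p_k^+(L)}{p_k(L)}=\frac{1+p_k(U_k\mid L)}{1+p_k(U_k)}.$$
With $e_k=1+2^{-k}$, we have three estimates:

- $1/e_k\le\rho_k(L)\le2$ always;
- $\rho_k(L)\le e_k$ if $L$ meets $V_k$;
- $\rho_k(L)\ge2/e_k$ if $L\subseteq U_k$.

Let $\nu$ be the product measure with factors $p_k^+$ for odd $k$ and $p_k$ for even $k$. Let $\mu$ be the product with the opposite choices. For bit questions, $E=E(x,F)$ is a product of sets $L_k\subseteq\{0,1\}^{I_k}$, each containing the restriction of $x$ to $I_k$. Hence
$$\frac{\nu(E)}{\mu(E)}=\prod_{k\text{ odd}}\rho_k(L_k)\ \prod_{k\text{ even}}\rho_k(L_k)^{-1},$$
where all but finitely many factors equal 1.

Suppose that $x\in X_j$. Each factor with $k<j$ is at least $1/2$. Each factor with $k\ge j$ is at least $1/e_k$, since for even $k$ the set $L_k$ meets $V_k$. Each factor with $k\ge j$ odd and $I_k\subseteq F$ is at least $2/e_k$. If there are $s$ factors of this last kind, then
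$$\frac{\nu(E)}{\mu(E)}\ge\frac{2^{s-j}}{\prod_k e_k}.$$
The product in the denominator is finite, and $s\to\infty$ along every bit agenda. So the ratio tends to infinity in every world of $X$. Symmetrically, it tends to zero in every world of $Y$.

It remains to make this ratio someone's odds. For each string $w$, choose a point of $B_w\cap R$ and a point of $B_w\setminus R$. Let $P^{(n)}$ give these points weights $\nu(B_w)/2$ and $\mu(B_w)/2$, respectively, for each $w$ of length $n$. Define $P(A)$ as the limit of $P^{(n)}(A)$ along a fixed nonprincipal ultrafilter. Then $P$ is a finitely additive probability, and every clopen $E$ has
$$P(E\cap R)=\nu(E)/2,\qquad P(E\setminus R)=\mu(E)/2.$$
So $P$ converges to the truth as claimed. It is open-minded in Belot's sense because $X$ and $Y$ are dense. ∎

The gap between rules and countably additive priors appears already in a very easy problem.

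> **Corollary.** Let $R$ be the set of eventually constant sequences, and let $K$ be the set of $x$ with $x_{2i-1}\ne x_{2i}$ for all $i$. Some rule is eventually right about $R$ throughout $R\cup K$, on every bit agenda, with at most one change of mind. But every countably additive prior, open-minded or not, fails in some world of $R\cup K$ on the typical bit agenda.

*Proof.* The rule denies $R$ until it has seen two equal bits in places $2i-1$ and $2i$, and affirms $R$ thereafter.

If $P$ is unreliable somewhere in $R$, we are done by Lemma 1. Otherwise each $B_w\cap R$ has positive probability and so contains an atom. Let $Q$ be the measure on $K$ under which the odd-numbered bits are fair and independent. For $r\in R$ and $y\notin R$, the condition $y\in[r,x]$ prescribes infinitely many bits of $x$, so it has $Q$-probability zero. By Fubini's theorem, $Q$-almost every $x$ has $P([r,x]\setminus R)=0$ for all $r\in R$. For such an $x\in K$, Lemma 2 applies for every $m$. By Lemma 1, the agent fails at $x$ on the typical agenda. ∎

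## 6. Orgulity Again

Belot's complaint was that a Bayesian must be certain of success although failure is typical. She could answer that the worlds in which she fails are worlds that she is certain she does not inhabit.

That answer is not generally available against Theorem 1. An agent who gives weight $1-\varepsilon$ to the fair coin and spreads the rest over the rationals assigns probability $1-\varepsilon$ to her world's being treacherous. An agent with Laplace's uniform prior over the bias of a coin, asking whether the limiting frequency exceeds $1/2$, assigns it probability one, since her prior is a mixture of noisy measures. With pair questions, so does every open-minded agent whose prior has no atoms. Of each agenda, these last agents are certain that it will lead them to the truth. They are also certain that the agendas that would lead them to the truth form a meagre set.

Two replies deserve attention.

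i) It may be said that a misleading agenda is correlated with the world, and that an agent who suspects as much should model the process that selects her evidence (see Grünwald and Halpern 2003). The premise is correct. By Lévy's law and Fubini's theorem, an agenda drawn independently of a $P$-distributed world is almost surely harmless. The results above concern agents who condition on the answers and treat the order as uninformative, and they do not cover priors that correlate worlds with agendas. But the rule of Theorem 3(a) also treats the order as uninformative. It has no model of the selection process, and for almost sure success it needs none.

ii) It may be said that topological typicality has no more authority over agendas than it had over worlds. But the new results can be stated without it. By Lemma 1, an agent swings in a given world on the typical agenda just in case she swings there on some agenda. So take the question of rationality and any open-minded countably additive prior. With chance one, a fair coin produces a sequence whose bits can be ordered so as to keep the agent swinging forever. With chance one, it produces a sequence whose bits cannot be ordered so as to defeat her rival. By taking $Q=(P+\lambda)/2$ after Theorem 3, we can even arrange that she is herself certain that the rival will be right in every order. This comparison uses no notion of size other than probability.
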